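# On Imitation in Finite Populations: Two Thresholds before the Mean-field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the difficulty of imitating a population depends on its size. In the mean-field limit, the known bound on the Nash imitation gap of behavioral cloning (BC) grows like $\Lambda=(1+L_P)^H$, while matching occupancy measures through mean-field control gives a polynomial bound. We determine the minimax Nash imitation gap of the underlying $N$-player game, for every population size and every sample size, up to a factor polynomial in the horizon and the numbers of states and actions. There are two thresholds. Below $N=\Lambda$, no amount of data suffices. Between $\Lambda$ and $\Lambda^2$, about $N$ independent trajectories are necessary and sufficient, and BC is optimal even among learners that know the dynamics. Above $\Lambda^2$, the sample complexity stays at $\Lambda^2$ if the dynamics is unknown and falls to a polynomial if it is known. In the intermediate regime, polynomially many trajectories do suffice if the dynamics is known and players are recorded in groups. Neither resource suffices alone.

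## 1 Introduction

Imitation learning (IL) in a mean-field game (MFG) seeks an approximate equilibrium from demonstrations, without access to the reward. Ramponi et al. [1] measure success by the Nash imitation gap, which is the exploitability of the learnt policy. Suppose the transition kernel is $L_P$-Lipschitz in the population. Their bound for behavioral cloning (BC) then contains the factor $\Lambda=(1+L_P)^H$. Their bound for a proxy based on mean-field control (MFC-ADV) is quadratic in the horizon $H$.

These bounds concern an infinite population. The crowd that produces the data and the crowd that deploys the policy are finite. This matters, because the feedback that amplifies imitation errors also amplifies the action of a single player and the sampling noise of the crowd.

Our question is whether a larger crowd is easier or harder to imitate. One might expect the difficulty to approach its mean-field value monotonically. It does not. Our contributions are:

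- We determine the minimax Nash imitation gap with $N$ players and $K$ independent trajectories, for both known and unknown dynamics. The upper and lower bounds differ by a factor $O_{L_P}(H^3\sqrt{|\mathcal S||\mathcal A|})$, uniformly in $N$ and $K$.
- We show that BC amplifies its error by $\min\{\sqrt N,\Lambda\}$ rather than $\Lambda$. It also pays an additive term of order $\Lambda/N$, which no learner can avoid.
- We show that for $N\le\Lambda^2$, knowing the dynamics improves the minimax gap by at most the polynomial factor above. The exponential worst-case advantage of MFC-ADV over BC thus requires an exponentially large population.
- We introduce a proxy that matches the joint law of a small group of players. With known dynamics, it lowers the threshold for polynomial sample complexity from $\Lambda^2$ to $\Lambda$, which is optimal.

## 2 Background

### 2.1 Mean-field games and finite populations

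As in [1], a game is a tuple $(\mathcal S,\mathcal A,P,r,H,\rho_0)$. The state and action spaces are finite, and the kernel $P(\cdot|s,a,\rho)$ and reward $r(s,a,\rho)$ depend on a distribution $\rho\in\Delta_{\mathcal S}$. A policy is a sequence $\pi=(\pi_n)_{0\le n<H}$ of maps $\mathcal S\to\Delta_{\mathcal A}$. We keep the Lipschitz assumption of [1], write $L=L_P>0$, and normalize the reward.

**Assumption 1.** We have $|r|\le1$, and for all $s,a,\rho,\rho'$,
$$|r(s,a,\rho)-r(s,a,\rho')|\le\|\rho-\rho'\|_1,\qquad \|P(\cdot|s,a,\rho)-P(\cdot|s,a,\rho')\|_1\le L\|\rho-\rho'\|_1 .$$

For a fixed sequence of distributions $\nu=(\nu_n)$, let $V(\pi,\nu)=\mathbb E\sum_{n<H}r(S_n,A_n,\nu_n)$, where $S_0\sim\rho_0$, $A_n\sim\pi_n(S_n)$ and $S_{n+1}\sim P(\cdot|S_n,A_n,\nu_n)$.

In the $N$-player game, the initial states are i.i.d. with law $\rho_0$, and the population is $\hat\rho_n=\frac1N\sum_i\delta_{S_n^i}$. Independently given the past, each player draws $A_n^i$ from its policy and moves according to $P(\cdot|S_n^i,A_n^i,\hat\rho_n)$. When player 1 uses $\pi'$ and all others use $\pi$, its value is
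$$V_N(\pi',\pi)=\mathbb E\sum_{n=0}^{H-1}r(S^1_n,A^1_n,\hat\rho_n).$$

**Definition 1 (Exploitability).** Let $\mathcal E_N(\pi)=\max_{\pi'}V_N(\pi',\pi)-V_N(\pi,\pi)$. The policy $\pi$ is an equilibrium if $\mathcal E_N(\pi)=0$.

Throughout, we write
$$\lambda=1+L,\qquad\Lambda=\lambda^H,\qquad \beta=\min\Big\{1,\frac{\Lambda}{N}\Big\},\qquad \sigma=\min\Big\{1,\frac{\Lambda}{\sqrt N}\Big\}.$$
The scale $\beta$ measures how far one player can move the population. The scale $\sigma$ measures how far the population can drift by chance.

### 2.2 Imitation in the mean-field limit

Let $\pi^E$ be the expert policy and $\pi^A$ the imitation policy. Three proxies are studied in [1]:

- BC compares action distributions at the states visited by the expert.
- Vanilla-ADV compares occupancy measures while the expert population drives the dynamics.
- MFC-ADV compares the occupancy measures that each policy induces in its own population.

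The first two control the Nash imitation gap with a factor of order $\Lambda$, and the third with a factor of order $H^2$. Minimizing the third requires access to the dynamics. We model this access in its strongest form, by giving the learner $(\rho_0,P)$.

## 3 Related works

The closest work is [1], which gives upper bounds for $N=\infty$ and leaves lower bounds open. Our hard instances use its attractor game as an amplifier. Lambrecht and Laurière [2] extend its bounds to common noise and population-aware policies, and again obtain an exponential bound for BC and a polynomial adversarial one. Liao et al. [3] prove minimax bounds for recovering rewards in regularized MFGs. All three treat an infinite population.

Yardim, Goldman and He [4] show that a mean-field equilibrium can be highly exploitable in the $N$-player game unless $N$ is exponential in $H$. The exponential amplification of $N^{-1/2}$ fluctuations, which gives our scale $\sigma$, is the mechanism of their proof. Their question concerns approximation. In ours, the expert is an exact equilibrium of the finite game, and the obstacle is statistical.

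In general Markov games, a deviation can lead to states that the demonstrations never reach, which makes offline imitation of equilibria impossible [5, 6]. Freihaut et al. [7] characterize this obstacle by a concentrability coefficient; see also [8, 9]. Our first lower bound uses this idea, and locates the population size at which it stops working under mean-field interaction. Our upper bounds need no concentrability assumption.

For a single agent, the minimax comparison of known and unknown dynamics is due to Rajaraman et al. [10]. Foster, Block and Misra [11] analyze log-loss BC through the law of a whole trajectory, and we apply this viewpoint to a whole population. We also borrow minimum-distance estimation [12, 13] and the principle that noise makes one player negligible [14]. Our second hard game exploits the familiar fact that a mixture can be invisible in single observations and visible in grouped ones (see, e.g., [15]).

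To our knowledge, the dependence of the minimax gap on the population size has not been studied before.

## 4 Nash imitation gap in a finite population

The learner observes $K$ independent episodes in which all $N$ players use $\pi^E$. In each episode it records the state-action trajectories of players $1,\dots,m$. The case $m=1$ gives the usual dataset of independent trajectories. Rewards are never observed.

**Definition 2 (Minimax Nash imitation gap).** Let
$$R^{\rm un}_m(N,K)=\inf_{\text{learner}}\ \sup_{\rho_0,P,r,\pi^E}\ \mathbb E\,\mathcal E_N(\pi^A).$$
The supremum is over games satisfying Assumption 1 and policies with $\mathcal E_N(\pi^E)=0$. The learner may be randomized, and knows $\mathcal S,\mathcal A,H,L,N$. We define $R^{\rm kn}_m(N,K)$ in the same way for learners that also know $(\rho_0,P)$.

Our main result is the following. All proofs are in Appx. A.

**Theorem 1.** Let $H\ge4$, $N\ge2$, $K\ge1$, $|\mathcal S|\ge15$ and $|\mathcal A|\ge4$. Set
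$$\tau^{\rm un}=\min\Big\{1,\ \beta+\sigma\sqrt{N/K}\Big\},\qquad \tau^{\rm kn}=\beta+\frac1{\sqrt K}+\sigma\min\Big\{1,\sqrt{N/K}\Big\}.$$
There is $c_L>0$, depending only on $L$, such that for $\bullet\in\{{\rm un},{\rm kn}\}$,
$$c_L\,\tau^\bullet\ \le\ R_1^\bullet(N,K)\ \le\ 16\lambda H^3\sqrt{|\mathcal S||\mathcal A|}\ \tau^\bullet .$$

Together with the results on groups below, this gives a complete phase diagram.

**Corollary 1.** Fix $L,\mathcal S,\mathcal A$ as above, $\theta>0$, and a sufficiently small $\varepsilon>0$ depending only on $L$. Let $N=\lfloor\Lambda^\theta\rfloor$ and $H\to\infty$. The least total number $Km$ of trajectories for which the minimax gap is at most $\varepsilon$ is:

| Dynamics | Data | $\theta\le1$ | $1<\theta\le2$ | $\theta>2$ |
|---|---|---|---|---|
| unknown | $m=1$ | $\infty$ | $\Lambda^{\theta+o(1)}$ | $\Lambda^{2+o(1)}$ |
| unknown | best $m$ | $\infty$ | $\Lambda^{\theta+o(1)}$ | $\Lambda^{2+o(1)}$ |
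| known | $m=1$ | $\infty$ | $\Lambda^{\theta+o(1)}$ | $\mathrm{poly}(H)$ |
| known | best $m$ | $\infty$ | $\mathrm{poly}(H)$ | $\mathrm{poly}(H)$ |

### 4.1 Independent trajectories: upper bounds

The bounds in this subsection hold for every $\pi^E$, whether or not it is an equilibrium. Let $\mu_n^\pi$ be the law of $(S_n^1,A_n^1)$ when all $N$ players use $\pi$, and let $\rho_n^\pi$ be its state marginal. We abbreviate $\pi^E,\pi^A$ by $E,A$ in superscripts.

**Behavioral Cloning.** We use the error controlled by maximum likelihood,
$$\epsilon^{\rm KL}=\sum_{n=0}^{H-1}\mathbb E_{s\sim\rho_n^E}\,\mathrm{KL}\big(\pi_n^E(s)\,\|\,\pi_n^A(s)\big).$$

**Theorem 2.** For all $\pi^E,\pi^A$,
$$\mathcal E_N(\pi^A)\le\mathcal E_N(\pi^E)+8H\beta+\min\big\{3H\sqrt N,\ 5\lambda H^{5/2}\Lambda\big\}\sqrt{\epsilon^{\rm KL}} .$$
BC with add-one smoothing achieves $\mathbb E\,\epsilon^{\rm KL}\le H|\mathcal S||\mathcal A|/K$.

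The amplification is capped because $N$ players draw only $NH$ actions. If those draws are statistically close to the expert's, no dynamics can tell the two apart.

**Remark 1.** Suppose also that $\mathrm{KL}(P(\cdot|s,a,\rho)\|P(\cdot|s,a,\rho'))\le L_{\rm KL}^2\|\rho-\rho'\|_1^2$. This holds with $L_{\rm KL}^2=L^2/p_{\min}$ when all nonzero transition probabilities are at least $p_{\min}$. Then $\beta$ can be replaced in Theorem 2 by $L_{\rm KL}\sqrt{H/N}+1/N$. In such games, BC has a guarantee polynomial in $H$ and $N$.

**Adversarial learning.** The finite-population form of the MFC-ADV error is $\epsilon^{\rm MFC}=\max_n\|\mu_n^A-\mu_n^E\|_1$.

**Theorem 3.** For all $\pi^E,\pi^A$,
$$\mathcal E_N(\pi^A)\le\mathcal E_N(\pi^E)+3\lambda H^2\epsilon^{\rm MFC}+16\lambda H^3\sqrt{|\mathcal S|}\,\sigma .$$
With known dynamics, one can achieve $\mathbb E\,\epsilon^{\rm MFC}\le2H\sqrt{|\mathcal S||\mathcal A|/K}$.

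This is the quadratic bound of [1] with an additional fluctuation term. It is vacuous for $N\le\Lambda^2$. The next result shows that a better analysis cannot repair this.

### 4.2 Lower bounds

We write $\gtrsim$ for an inequality up to a positive factor depending only on $L$.

**Theorem 4.** Under the conditions of Theorem 1, for all $1\le m\le N$:

1. $R_m^{\rm kn}(N,K)\gtrsim\beta$.
2. $R_1^{\rm kn}(N,K)\gtrsim K^{-1/2}+\sigma\min\{1,\sqrt{N/K}\}$.
3. $R_1^{\rm un}(N,K)\gtrsim\min\{1,\sigma\sqrt{N/K}\}$.
4. If $Km\le N/(1024\log(NH))$, then $R_m^{\rm un}(N,K)\gtrsim\min\{1,\Lambda/\sqrt{Km}\}$.

**Discussion.** For $N\le\Lambda^2$ we have $\tau^{\rm un}\le\tau^{\rm kn}\le3\tau^{\rm un}$. In this range, BC is therefore optimal up to polynomial factors even against learners with a perfect model and unlimited computation. The range is wide: for $L=1/2$ and $H=50$, we have $\Lambda^2\approx4\cdot10^{17}$.

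The proof of part 2 also exhibits, for all $N$ above a constant depending on $L$, an equilibrium $\pi^E$ and a policy $\pi^A$ with $\epsilon^{\rm MFC}\le11/\sqrt N$ and $\mathcal E_N(\pi^A)\gtrsim\sigma$. The reason is that an occupancy measure records only the mean of $\hat\rho_n$, whereas incentives depend on its law.

### 4.3 Grouped trajectories: a proxy for the intermediate regime

This suggests matching a statistic that does see the law of the population. Let $Q_m^\pi$ be the joint law of the trajectories of players $1,\dots,m$ when everyone uses $\pi$, and set $\epsilon^{(m)}=\|Q_m^A-Q_m^E\|_1$.

**Theorem 5.** For all $\pi^E,\pi^A$ and $m\le N$,
$$\mathcal E_N(\pi^A)\le\mathcal E_N(\pi^E)+8H\beta+2H\epsilon^{(m)}+4\lambda H^2\sqrt{|\mathcal S|/m}.$$
With known dynamics, one can achieve $\mathbb E\,\epsilon^{(m)}\le C\sqrt{H|\mathcal S||\mathcal A|\log(NHK|\mathcal A|)/K}$ for a universal constant $C$.

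In the mean-field model, $m$ players from one episode have the same law as $m$ players from different episodes. For $1<\theta\le2$, with known dynamics, these two sampling schemes have exponentially different sample complexities.

## 5 Three attractor games

We now describe the dynamics behind Theorem 4. Rewards are supplied by a common construction in Appx. A.3.

Put $\ell=\min\{1,L\}$. In each game, all players begin in a state $\mathsf{start}$ that is never revisited, and the actions are $0$ and $1$. Some states are *infected*, and $y=y(\rho)$ is their total mass. A player in the *susceptible* state $\circ$ becomes infected with probability $\min\{1,Ly\}$, and otherwise stays there. Infection is permanent. This is the attractor of [1], and it multiplies a small infected mass by about $\lambda$ at each step.

**Game I: one player starts an avalanche.** The infected states are $*,c_0,c_1$. From $\mathsf{start}$, action $0$ leads to $\circ$ and action $1$ leads to $*$. Newly infected players enter $*$. From any infected state, action $a$ leads to $c_a$.

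Experts who all begin with action $0$ never reveal how they behave when infected. One deviator can make this behavior matter.

**Game II: the crowd hides its response.** We call the first action $a$ a *vote*. It leads to the state $(\xi,a)$, where $\xi\in\{\pm1\}$ is a fair coin. Define
$$u=\sum_{\xi,a}\xi\,\rho(\xi,a),\qquad x=\sum_\xi\rho(\xi,1),\qquad w=\tfrac12\,g(u)\,h(x),$$
where $g(u)$ is $\sqrt N u$ clipped to $[-1,1]$, and $h(x)$ is $\sqrt N(x-\frac12)$ clipped to $[0,1]$.

There are two absorbing infected states, the *colors* $+$ and $-$, with masses $y_\pm$. Let $\eta=\ell/\sqrt N$. From $(\xi,a)$, a player takes color $\pm$ with probability $\eta(1\pm w)/2$, and otherwise moves to $\circ$. From $\circ$, it takes color $\pm$ with probability $Ly_\pm/\max\{1,Ly\}$. In other words, a newly infected player copies the color of a uniformly chosen infected player.

The votes determine how unbalanced the colors become, and the coins determine which color is favored. A shift of order $N^{-1/2}$ in the votes changes the final imbalance by order $\sigma$. However, each player sees only its own color, and the random sign makes that color almost uniform. The coins can do this only for a seed of size $O(N^{-1/2})$, which explains the threshold $N=\Lambda^2$.

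**Game III: the kernel hides its operating point.** The vote $a$ leads to a state $v_a$, and $x=\rho(v_1)$. There is one absorbing infected state. For a parameter $\Delta\le1/8$, let $p_j=\frac12+(-1)^j\Delta$ for $j\in\{0,1\}$. Under the kernel $P^j$, a player in either vote state becomes infected with probability
$$\alpha^j(x)=\ell\,\big(|x-p_j|-\Delta/2\big)_+,$$
and otherwise moves to $\circ$. No value of $x$ is safe under both kernels.

## 6 Conclusion

We have determined how the minimax Nash imitation gap depends on the population size. At $N=\Lambda$, one player ceases to be able to move the crowd, and imitation becomes possible. At $N=\Lambda^2$, the crowd becomes predictable, and occupancy matching becomes valid. Between the two, larger crowds are harder to imitate from independent trajectories.

These are worst-case statements, and the hard instances depend on $N$. We have not determined the optimal polynomial factors in $H$, $|\mathcal S|$ and $|\mathcal A|$. The estimators for known dynamics are not claimed to be computationally efficient. Experts whose policies depend on the population are a natural next case.

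# Appendix

## A Proofs of stated theoretical results

We write $\mathrm{TV}=\frac12\|\cdot\|_1$. We repeatedly use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. Lemmas 3–6 are proved in Appx. A.4.

### A.1 Decomposition of the exploitability

Let $W(\pi',\pi)=\mathbb E\,V(\pi',\hat\rho)$, where $\hat\rho$ is the flow of $N$ players who all use $\pi$. This is the value of an extra player who is not counted in the population.

**Lemma 1.** For all $\pi',\pi$, we have $|V_N(\pi',\pi)-W(\pi',\pi)|\le4H\beta$. Consequently,
$$\mathcal E_N(\pi^A)-\mathcal E_N(\pi^E)\le8H\beta+\underbrace{\max_{\pi'}|W(\pi',\pi^A)-W(\pi',\pi^E)|}_{T_1}+\underbrace{|V_N(\pi^A,\pi^A)-V_N(\pi^E,\pi^E)|}_{T_2}.$$

*Proof.* Consider two systems with players $0,\dots,N$, in which player $0$ uses $\pi'$ and the others use $\pi$. In the first, the population consists of players $1,\dots,N$. In the second, it consists of players $0,2,\dots,N$. The value of player $0$ is $W(\pi',\pi)$ in the first system and $V_N(\pi',\pi)$ in the second.

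Start both systems from the same states. As long as the two copies of a player have not separated, give them the same action and couple their transitions maximally. Do this independently across players, given the past.

Let $ND_n$ be one plus the number of players in $\{2,\dots,N\}$ that have separated by time $n$. The two populations are at $\ell_1$-distance at most $2D_n$. Each remaining player therefore separates at the next step with probability at most $LD_n$, which gives $\mathbb ED_n\le\lambda^n/N$.

Player $0$ has separated by time $n$ with probability at most $L\sum_{k<n}\lambda^k/N\le\lambda^n/N$. Its expected rewards at time $n$ thus differ by at most $4\lambda^n/N$. Summing over $n$ and comparing with the trivial bound $2H$ proves the first claim. Applying it to $\pi^A$ and $\pi^E$ gives the second. ∎

*Proof of Remark 1.* At any common configuration of the $N+1$ players, the two populations above differ by at most $2/N$. By the chain rule, the KL divergence between the two systems is at most $4H(N+1)L_{\rm KL}^2/N^2\le6HL_{\rm KL}^2/N$. The two return functionals are bounded by $H$ and differ pointwise by at most $2H/N$. Hence
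$$|V_N-W|\le HL_{\rm KL}\sqrt{12H/N}+2H/N\le4H\big(L_{\rm KL}\sqrt{H/N}+1/N\big).$$
This is the only place where $\beta$ enters Theorem 2. For the sufficient condition in the remark, continuity makes the supports independent of $\rho$, and $\mathrm{KL}\le\chi^2$ gives the stated constant. ∎

### A.2 Proofs of the upper bounds

**Behavioral Cloning (Theorem 2).** We bound $T_1+T_2$ in two ways.

First, the laws of a full $N$-player episode under $\pi^E$ and $\pi^A$ have the same transition factors. By the chain rule and exchangeability, their KL divergence is $N\epsilon^{\rm KL}$. Both $T_1$ and $T_2$ compare expectations, under these two laws, of functionals bounded by $H$. Therefore
$$T_1+T_2\le2H\sqrt{2N\epsilon^{\rm KL}}\le3H\sqrt{N\epsilon^{\rm KL}}.$$

Second, couple the two systems player by player, using maximal couplings of actions and transitions until separation. Let $d_n$ and $\bar d_n$ be the probabilities that a given player has separated just before and just after the actions at time $n$. Put $e_n=\mathbb E_{s\sim\rho_n^E}\mathrm{TV}(\pi_n^E(s),\pi_n^A(s))$. The expected distance between the populations is at most $2d_n$, so
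$$d_0=0,\qquad\bar d_n\le d_n+e_n,\qquad d_{n+1}\le\bar d_n+Ld_n\le\lambda\bar d_n .$$
Thus $\bar d_n\le\Lambda e$, where $e=\sum_ne_n\le\sqrt{H\epsilon^{\rm KL}/2}$. Lemma 3 gives $T_1\le2\lambda H^2\Lambda e$, and Assumption 1 gives $T_2\le4H\Lambda e$. Their sum is at most $5\lambda H^{5/2}\Lambda\sqrt{\epsilon^{\rm KL}}$.

For the estimator, let $k_n(s,a)$ and $k_n(s)$ be the counts in the data, and set
$$\pi_n^A(a|s)=\frac{k_n(s,a)+1}{k_n(s)+|\mathcal A|}.$$
We use twice the inequality $\mathbb E[p/(1+\mathrm{Bin}(k,p))]\le1/(k+1)$. Given $k_n(s)=k$, the observed actions at $(n,s)$ are i.i.d. with law $\pi_n^E(s)$. Since $\mathrm{KL}\le\chi^2$, the conditional expected divergence at $(n,s)$ is at most
$$\mathbb E\Big[\sum_a\frac{\pi_n^E(a|s)^2}{\pi_n^A(a|s)}\,\Big|\,k_n(s)=k\Big]-1\le\frac{k+|\mathcal A|}{k+1}-1\le\frac{|\mathcal A|}{k+1}.$$
Now $k_n(s)\sim\mathrm{Bin}(K,\rho_n^E(s))$. Multiplying by $\rho_n^E(s)$, taking expectations and summing gives $\mathbb E\epsilon^{\rm KL}\le H|\mathcal S||\mathcal A|/K$. ∎

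**MFC-ADV (Theorem 3).** By Lemma 4, $\mathbb E\|\hat\rho_n-\rho_n^\pi\|_1\le\zeta:=2H\sqrt{|\mathcal S|}\,\sigma$ under any common policy $\pi$. Also, $\|\rho_n^A-\rho_n^E\|_1\le\epsilon^{\rm MFC}$. Replacing each random flow by its mean and using Lemma 3,
$$T_1\le\lambda H^2(2\zeta+\epsilon^{\rm MFC}),\qquad T_2\le H(2\zeta+2\epsilon^{\rm MFC}).$$
Lemma 1 and $\beta\le\sigma$ give the stated bound.

For the estimator, let $\hat\mu_n$ be the empirical occupancy measure, and choose $\pi^A$ to minimize $\sum_n\|\mu_n^\pi-\hat\mu_n\|_1$. Then $\epsilon^{\rm MFC}\le2\sum_n\|\mu_n^E-\hat\mu_n\|_1$, and each summand has expectation at most $\sqrt{|\mathcal S||\mathcal A|/K}$. ∎

**Groups (Theorem 5).** Let $\tilde\rho_n$ be the empirical distribution of players $1,\dots,m$. By exchangeability, these players are a sample without replacement from the population. Hence $\mathbb E\|\tilde\rho_n-\hat\rho_n\|_1\le\sqrt{|\mathcal S|/m}$.

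Replacing $\hat\rho$ by $\tilde\rho$ in $V(\pi',\hat\rho)$ changes its expectation by at most $\lambda H^2\sqrt{|\mathcal S|/m}$, by Lemma 3. In $\sum_nr(S_n^1,A_n^1,\hat\rho_n)$, the change is at most $H\sqrt{|\mathcal S|/m}$. After this replacement, both are functions of the $m$ trajectories, bounded by $H$. So $T_1+T_2\le2H\epsilon^{(m)}+4\lambda H^2\sqrt{|\mathcal S|/m}$.

For the estimator, we use the following result ([13, Theorem 6.3], combined with Hoeffding's inequality). Given $M$ candidate distributions and $K$ i.i.d. samples from any $Q$, the minimum-distance estimate selects a candidate $\hat Q$ with
$$\mathbb E\|\hat Q-Q\|_1\le3\min_{i\le M}\|Q_i-Q\|_1+C_0\sqrt{\log(2M)/K},$$
where $C_0$ is universal.

Take as candidates the laws $Q_m^\pi$ of policies whose probabilities are multiples of $1/q$, with $q=NHK|\mathcal A|$. There are at most $(q+1)^{H|\mathcal S||\mathcal A|}$ of them. One such policy is within $\ell_1$-distance $|\mathcal A|/q$ of $\pi^E$ at every $(n,s)$. Coupling all $NH$ actions shows that its episode law is within $1/K$ of the expert's. The claim follows. ∎

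### A.3 Proofs of the lower bounds

**From dynamics to rewards.** We add a *bet* to each game of Section 5. Actions become pairs $(a,b)\in\{0,1\}^2$. The bit $b$ chosen at time $0$ is stored in the state forever, and later values of $b$ are ignored. Bets have no other effect on the dynamics. Write $b(s)$ for the stored bit, with $b(\mathsf{start})=0$.

The largest resulting game has $1+2\cdot7=15$ states and $4$ actions. For larger spaces, add unreachable states and duplicate actions. Lemma 6 shows that the kernels satisfy Assumption 1.

A *test* is a $1$-Lipschitz function $\varphi:\Delta_{\mathcal S}\to[0,1]$ that ignores the bets. With player 1 using $\pi'$ and the others using $\pi$, define
$$\Phi(\pi',\pi)=\mathbb E\sum_{n=1}^{H-1}\varphi(\hat\rho_n),\qquad\bar\Phi(\pi)=\max_{\pi'}\Phi(\pi',\pi).$$
All experts below always choose $b=0$.

**Lemma 2.** For $j\in\{0,1\}$, take a kernel $P^j$, an expert $\pi^j$ and a test $\varphi^j$, and define $\bar\Phi^j$ accordingly. Suppose that the two laws of the dataset are at total variation distance at most $1/2$, and that
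$$\sum_{j=0}^1\big(\bar\Phi^j(\pi)-\bar\Phi^j(\pi^j)\big)\ge G\qquad\text{for every policy }\pi. \tag{1}$$
Then $R_m^{\rm un}\ge G/8$. If $P^0=P^1$, then also $R_m^{\rm kn}\ge G/8$.

*Proof.* Fix $j$ and consider the two rewards
$$r(s,a,\rho)=b(s)\Big(\varphi^j(\rho)-\frac{\bar\Phi^j(\pi^j)}{H-1}\Big),\qquad r'(s,a,\rho)=-b(s).$$
Both satisfy Assumption 1, and the expert's value is $0$ under both. Conditioned on betting, a deviator follows some policy $\pi'$ and earns $\Phi^j(\pi',\pi^j)-\bar\Phi^j(\pi^j)\le0$ under $r$. Since also $r'\le0$, the expert is an exact equilibrium for both rewards.

Now let $\pi$ bet with probability $q$. Its exploitability under $r'$ is $(H-1)q$, and its value under $r$ is at most $(H-1)q$. Since bets affect neither the dynamics nor the test, the maximum $\bar\Phi^j(\pi)$ is attained by a deviation that always bets. This deviation earns $\bar\Phi^j(\pi)-\bar\Phi^j(\pi^j)$ under $r$.

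The sum $F_j(\pi)\ge0$ of the two exploitabilities is therefore at least $\bar\Phi^j(\pi)-\bar\Phi^j(\pi^j)$. By (1), $F_0+F_1\ge G$. The data do not depend on the reward, so integrating against the common part of the two data laws gives $\mathbb E_0F_0(\pi^A)+\mathbb E_1F_1(\pi^A)\ge G/2$. One of the four instances thus has expected gap at least $G/8$. ∎

When $P^0=P^1$, $\varphi^0=\varphi$ and $\varphi^1=1-\varphi$, we have $\bar\Phi^0(\pi)+\bar\Phi^1(\pi)\ge H-1$ for every $\pi$. Condition (1) then holds with
$$G=\min_{\pi'}\Phi(\pi',\pi^1)-\max_{\pi'}\Phi(\pi',\pi^0). \tag{2}$$

Below, $y_n=y(\hat\rho_n)$, and $c$ denotes a positive constant depending only on $L$.

**Game I (Theorem 4, part 1).** Let $\pi^j$ play $j$ in infected states and $0$ elsewhere. Under either expert nobody is infected, so the datasets coincide for all $K$ and $m$.

Take $\varphi^j(\rho)=(\rho(c_{1-j})-1/N)_+$. Against $\pi^j$, only the deviator can enter $c_{1-j}$, so $\bar\Phi^j(\pi^j)=0$.

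Against an arbitrary $\pi$, let player 1 play $1$ at time $0$ and $1-j$ afterwards. Then $N\varphi^j(\hat\rho_{H-1})$ counts the other players in $c_{1-j}$. The law of those players does not depend on $j$. Every player infected at time $H-2$ is in $c_0$ or $c_1$ at time $H-1$. Hence
$$\bar\Phi^0(\pi)+\bar\Phi^1(\pi)\ge Z:=\mathbb Ey_{H-2}-1/N .$$
Since $y_1\ge1/N$, Lemma 5 applied conditionally on $y_1$ gives $Z+1/N\ge\beta/(12\lambda^4)$. Moreover, each other player is infected by time $2\le H-2$ with probability at least $\ell/N$, so $Z\ge\ell/(2N)$. Together these give $(1+2/\ell)Z\ge\beta/(12\lambda^4)$, and Lemma 2 concludes. ∎

From now on we assume $\ell\sqrt N\ge48$. For smaller $N$ we have $\beta\gtrsim1$, and parts 2–4 follow from part 1.

**Game II (Theorem 4, part 2).** Let $\pi^{[p]}$ vote $1$ with probability $p$ and play $0$ afterwards. The quantities $u,x,w$ are evaluated at $\hat\rho_1$.

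Call the players infected at time $2$ *seeds*. The *genealogy* consists of the set of seeds, all infection times, and the player copied at each infection. It is independent of the coins and votes, and its law does not depend on the policies. Given the genealogy, coins and votes, the colors of the seeds are i.i.d. with mean $w$. Every infected player has the color of its ancestral seed.

*Step 1: a trajectory reveals little.* Let $p,p'\in[\frac14,\frac34]$ and $\delta=|p-p'|$. The trajectory of player 1 consists of its coin $\xi$, its vote $a$, its infection time and, if it is infected, its color. The coin and the infection time have laws independent of $p$. Given the first three items, the color has mean
$$\omega_p=\tfrac12\,\mathbb E[g(u)\mid\xi]\ \mathbb E_p[h(x)\mid a]\in[-\tfrac12,\tfrac12].$$
The function $g$ is odd and $\sqrt N$-Lipschitz, and $u-\xi/N$ is symmetric and independent of $\xi$. Thus $|\mathbb E[g(u)\mid\xi]|\le1/\sqrt N$. Coupling the other votes gives $|\mathbb E_p[h(x)\mid a]-\mathbb E_{p'}[h(x)\mid a]|\le\sqrt N\delta$.

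It follows that $|\omega_p-\omega_{p'}|\le\delta/2$. By the chain rule, the KL divergence between the two trajectory laws is at most
$$\tfrac{16}3\delta^2+\tfrac{16}3(\delta/4)^2\le6\delta^2. \tag{3}$$
If $\delta\le1/(4\sqrt K)$, the datasets are therefore at total variation distance at most $1/2$.

*Step 2: the population reveals much.* Take the test $\varphi=(y_+-y_-)^2/(3y)$, with $0/0=0$. It is $1$-Lipschitz because its partial derivatives lie in $[-1,1]$.

Let $f_{k,n}$ be the mass at time $n$ of the family of seed $k$, and put $\Psi_n=y_n-\sum_kf_{k,n}^2/y_n\ge0$. Averaging over the seed colors gives
$$\mathbb E[\varphi(\hat\rho_n)\mid\text{genealogy},w]=\tfrac13\big(y_n-\Psi_n+w^2\Psi_n\big).$$
Coins and votes are independent. So for all $\pi',\pi$,
$$\Phi(\pi',\pi)=C_1+\Gamma\,\mathbb E\,h(x)^2,\qquad\Gamma=\tfrac1{12}\,\mathbb E\,g(u)^2\sum_{n=2}^{H-1}\mathbb E\Psi_n, \tag{4}$$
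where $C_1$ and $\Gamma$ do not depend on the policies.

We claim that $\Gamma\gtrsim\sigma$. The variable $Nu^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality it is at least $1/2$ with probability at least $1/12$, so $\mathbb Eg(u)^2\ge1/24$.

Let $t$ be the largest integer in $[0,H-3]$ with $z:=\eta\lambda^t\le1/6$. It exists because $\eta\le1/48$, and it satisfies $z\ge\ell\sigma/(6\lambda^3)$. Put $n=t+2$. Lemma 5 gives $\mathbb Ey_n\ge z/2$.

A susceptible player joins a family with probability at most $L$ times its mass. Given the set of seeds, Lemma 5 therefore bounds the second moment of each $f_{k,n}$ by $3\lambda^{2t}/N^2$. There are $\eta N=\ell\sqrt N\ge48$ seeds on average, so
$$\mathbb E\sum_kf_{k,n}^2\le\frac{3z^2}{\eta N}\le\frac{z^2}{16}.$$
Since $\sum_kf_{k,n}^2/y_n\le(\sum_kf_{k,n}^2)^{1/2}$, Jensen's inequality gives $\mathbb E\Psi_n\ge z/2-z/4$. This proves the claim.

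*Step 3: choice of the experts.* By Chebyshev's inequality, $\mathbb E_ph(x)^2$ is at most $1/4$ at $p=\frac12-1/\sqrt N$ and at least $3/4$ at $p=\frac12+2/\sqrt N$. Divide this interval into $J=\lceil12\sqrt{K/N}\rceil$ equal parts. Some part $[p_0,p_1]$ satisfies
$$\mathbb E_{p_1}h(x)^2-\mathbb E_{p_0}h(x)^2\ge\frac1{2J},\qquad p_1-p_0=\frac3{J\sqrt N}\le\frac1{4\sqrt K}.$$
Take $\pi^j=\pi^{[p_j]}$. One deviator changes $h(x)^2$ by at most $2/\sqrt N$, so (2) and (4) give
$$G\ge\Gamma\Big(\frac1{2J}-\frac4{\sqrt N}\Big).$$
If $J\le\sqrt N/16$, then $G\gtrsim\sigma/J$, and Lemma 2 gives $R_1^{\rm kn}\gtrsim\sigma/J$. Otherwise $\sigma/J\le16\sigma/\sqrt N\le16\beta$, and part 1 gives the same conclusion. Finally, $1/J\ge\min\{1,\sqrt{N/K}\}/13$.

*Step 4: the term $K^{-1/2}$.* Use instead the test $\varphi=x$, with $p_0=\frac12$ and $p_1=\frac12+1/(4\sqrt K)$. By (2), $G\ge1/(4\sqrt K)-2/N$. Step 1 and Lemma 2 give $R_1^{\rm kn}\ge G/8$. Since also $R_1^{\rm kn}\gtrsim\beta\ge1/N$, we obtain $R_1^{\rm kn}\gtrsim K^{-1/2}$. ∎

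The example in the discussion of Section 4.2 is Step 3 with $J=1$, $\pi^E=\pi^0$, $\pi^A=\pi^1$ and the reward $r$ of Lemma 2. Its exploitability is at least $G\gtrsim\sigma$, while (3) gives $\epsilon^{\rm MFC}\le3\sqrt{12/N}\le11/\sqrt N$.

**Game III (Theorem 4, parts 3 and 4).** Suppose $Km\le N$. Take $\Delta=1/(8\sqrt{Km})$ and $\varphi^0=\varphi^1=y$. The expert $\pi^j$ votes $1$ with probability $p_j$ and plays $0$ afterwards.

For any policy $\pi$, the law of $x$ is the same under both kernels. For every $x$, some $j$ has $\alpha^j(x)\ge\ell\Delta/2\ge1/N$. Lemma 5, applied conditionally on $x$, gives
$$\bar\Phi^0(\pi)+\bar\Phi^1(\pi)\ge\frac{\min\{1,\lambda^{H-3}\ell\Delta/2\}}{12\lambda}\ge c\min\Big\{1,\frac\Lambda{\sqrt{Km}}\Big\}. \tag{5}$$

*Part 3.* Here $m=1$. If $\sigma=1$ or $K\ge N/16$, the claim follows from part 2. So assume $\sigma=\Lambda/\sqrt N$ and $K<N/16$. Part 2 then gives $R_1^{\rm un}\gtrsim\sigma$.

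Against $\pi^j$ with any deviator, $\mathbb E|x-p_j|\le2/\sqrt N$. The first-moment bound of Lemma 5 yields
$$\bar\Phi^j(\pi^j)\le\frac{2\ell}{\sqrt N}\sum_{t=0}^{H-3}\lambda^t\le2\sigma .$$

A trajectory consists of a vote and an infection time. By the symmetry $x\mapsto1-x$, the infection time has the same law in both instances. Let $Q$ be the product of this law with a uniform vote. Given $x$, the vote is $\mathrm{Ber}(x)$ and is independent of the infection time. By convexity, the KL divergence from either trajectory law to $Q$ is at most
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4\,\mathbb E(x-\tfrac12)^2\le4\Delta^2+\frac1N\le\frac1{8K}.$$
Each dataset is thus within total variation $1/4$ of $Q^{\otimes K}$. Lemma 2 and (5) give $8R_1^{\rm un}\ge c\min\{1,\Lambda/\sqrt K\}-4\sigma$. Combining this with $R_1^{\rm un}\gtrsim\sigma$ proves the claim.

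*Part 4.* Under $\pi^j$, Hoeffding's inequality gives
$$\mathbb P(|x-p_j|>\Delta/4)\le2e^{-N/(512Km)}\le q:=2/(NH)^2 .$$
Outside this event nobody is infected, even if one player deviates, because $1/N\le\Delta/4$. Hence $\bar\Phi^j(\pi^j)\le Hq\le1/N$.

Except with probability $Kq$, the dataset contains nothing but $Km$ independent votes. The two data laws are therefore at total variation distance at most $2Kq+2\sqrt{2Km\Delta^2}\le1/2$. Lemma 2 and (5) give $8R_m^{\rm un}\ge c\min\{1,\Lambda/\sqrt{Km}\}-2/N$. Part 1 gives $R_m^{\rm un}\gtrsim1/N$, which absorbs the last term. ∎

**Theorem 1 and Corollary 1.** The lower bounds of Theorem 1 follow from parts 1–3 of Theorem 4, since $R_1^{\rm un}\ge R_1^{\rm kn}$. For the upper bounds, note that $\min\{\sqrt N,\Lambda\}=\sigma\sqrt N$. By Theorem 2, the expected gap of BC is at most
$$8H\beta+5\lambda H^3\sqrt{|\mathcal S||\mathcal A|}\ \sigma\sqrt{N/K},$$
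and it is always at most $2H$. This settles the unknown case. In the known case, use BC if $K\ge N$ and the estimator of Theorem 3 otherwise.

In Corollary 1, the first column follows from part 1 of Theorem 4. The rows with $m=1$ follow from Theorem 1, since $\beta$ is exponentially small in $H$ for $\theta>1$, and $\sigma$ is exponentially small for $\theta>2$. The second row follows from the first row and part 4 of Theorem 4, since $\log(NH)=O(H)$. The last row follows from Theorem 5 with $m$ of order $H^4$. ∎

### A.4 Auxiliary lemmas

The first two lemmas are standard; compare [1] and [4].

**Lemma 3.** For all $\pi,\nu,\nu'$, we have $|V(\pi,\nu)-V(\pi,\nu')|\le\lambda H\sum_n\|\nu_n-\nu_n'\|_1$.

*Proof.* Markov kernels do not expand $\ell_1$-distances. By induction, the two state-action laws at time $n$ differ by at most $L\sum_{k<n}\|\nu_k-\nu_k'\|_1$. The reward functions at time $n$ differ by at most $\|\nu_n-\nu_n'\|_1$. Summing gives the constant $1+LH\le\lambda H$. ∎

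**Lemma 4.** If all players use $\pi$, then $\mathbb E\|\hat\rho_n-\rho_n^\pi\|_1\le2H\sqrt{|\mathcal S|}\,\sigma$.

*Proof.* The map $M_n(\rho)=\sum_{s,a}\rho(s)\pi_n(a|s)P(\cdot|s,a,\rho)$ is $\lambda$-Lipschitz. Given the states at time $n$, the distribution $\hat\rho_{n+1}$ is an average of $N$ independent point masses, with mean $M_n(\hat\rho_n)$. Its expected $\ell_1$-distance from this mean is at most $\sqrt{|\mathcal S|/N}$. The same bound holds at time $0$.

Let $\nu_0=\rho_0$ and $\nu_{n+1}=M_n(\nu_n)$. Induction gives $\mathbb E\|\hat\rho_n-\nu_n\|_1\le H\Lambda\sqrt{|\mathcal S|/N}$. Since $\rho_n^\pi=\mathbb E\hat\rho_n$, centering at $\rho_n^\pi$ at most doubles this bound. The distance is also always at most $2$. ∎

The next lemma shows that the attractor attains the growth rate $\lambda$ in a finite population.

**Lemma 5.** Let $Ny_{t+1}=Ny_t+\mathrm{Bin}\big(N(1-y_t),\min\{1,Ly_t\}\big)$. Put $\alpha=\mathbb Ey_0$ and $z_t=\lambda^t\alpha$. Then $\mathbb Ey_t\le z_t$. If moreover $\alpha\ge1/N$ and $Ny_0$ is deterministic or $\mathrm{Bin}(N,\alpha)$, then
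$$\mathbb Ey_t^2\le3z_t^2,\qquad\mathbb Ey_t\ge z_t-3z_t^2,\qquad\mathbb Ey_t\ge\frac{\min\{1,z_t\}}{12\lambda}.$$
The two upper bounds hold for any adapted process such that $N(y_{t+1}-y_t)$ is conditionally binomial with mean at most $NLy_t$.

*Proof.* Given the past, $y_{t+1}$ has mean at most $\lambda y_t$ and variance at most $Ly_t/N$. This gives $\mathbb Ey_t\le z_t$. Under the additional hypotheses, $\mathbb Ey_0^2\le2\alpha^2$, and so
$$\mathbb Ey_t^2\le\lambda^{2t}\Big(2\alpha^2+\frac{L\alpha}N\sum_{k\ge0}\lambda^{-k-2}\Big)=\lambda^{2t}\Big(2\alpha^2+\frac\alpha{\lambda N}\Big)\le3z_t^2 .$$
Next, $(1-y)\min\{1,Ly\}\ge(1-y)Ly(1-Ly)\ge Ly-L\lambda y^2$. Therefore
$$\mathbb Ey_t\ge z_t-3L\lambda\sum_{k<t}\lambda^{t-1-k}z_k^2\ge z_t-3z_t^2 .$$
If $z_t\le1/6$, this is at least $z_t/2$. Otherwise, either $\alpha>1/6$, or some $k<t$ has $1/(6\lambda)<z_k\le1/6$. Since $y_t$ is nondecreasing, both cases give $\mathbb Ey_t\ge1/(12\lambda)$. ∎

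**Lemma 6.** The kernels of Games I–III, with bets added, are $L$-Lipschitz.

*Proof.* Forgetting the bets does not expand $\ell_1$-distances, so we may ignore them. Let $v=\rho'-\rho$. The mass of any set of states changes by at most $\|v\|_1/2$. This handles Games I and III, where every population-dependent transition has two outcomes and its probability is an $L$-Lipschitz function of such a mass.

In Game II, $u$ changes by at most $\|v\|_1$ and $x$ by at most $\|v\|_1/2$. So $w$ changes by at most $\sqrt N\|v\|_1$, and the transition from $(\xi,a)$ changes by at most $\eta\sqrt N\|v\|_1\le L\|v\|_1$.

The transition from $\circ$ is continuous and piecewise smooth along the segment from $\rho$ to $\rho'$. Where $Ly\le1$, its derivative has $\ell_1$-norm
$$L\big(|v_+|+|v_-|+|v_++v_-|\big)\le L\|v\|_1,$$
because the coordinates of $v$ sum to zero. Where $Ly>1$, its derivative has $\ell_1$-norm
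$$\frac{2\,|y_-v_+-y_+v_-|}{y^2}\le\frac{2\max\{|v_+|,|v_-|\}}y\le L\|v\|_1 .$$
Integrating along the segment completes the proof. ∎
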